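# A step-size threshold for convergence of the iterates of an inexact interior-point method over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasible Nesterov–Todd path-following method for strictly feasible convex quadratic programs over a symmetric cone of rank $n\ge2$. The centering parameter $\sigma\in[\frac12,1)$ and the step size $\alpha$ are constant, and the residual of the Newton system is $\delta$ times its right-hand side. Put $\omega=\alpha(1+\delta)$ and $\beta=(1-\sigma)\sqrt n$. If $\omega\le1.3$, $\omega\beta^2\le0.013$ and the starting point is near the central path, the duality gap tends to zero linearly. We show that, in this range, convergence of the iterates is governed by $\omega\beta^3$. If $\omega\beta^3\le0.1$, they converge on every problem, without strict complementarity. If $\omega\beta^3$ exceeds an absolute constant, there is a semidefinite program on which neither the primal nor the dual iterates converge, for almost every such starting point. For $\sigma=\frac12$, the critical step size therefore has order $n^{-3/2}$. In particular, the large-step method of Pirhaji, Mansouri and Zangiabadi can oscillate forever when $n$ is large.

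**Keywords:** Symmetric cone programming, inexact interior-point method, Nesterov–Todd direction, convergence of iterates.

**MSC(2010):** Primary: 90C51; Secondary: 90C22, 90C25.

## 1. Introduction

The complexity theory of interior-point methods (IPMs) concerns the duality gap. When the optimal solution is not unique, a vanishing gap does not tell us whether the iterates settle at a point.

For linear programming, convergence of the iterates was studied by Tapia, Zhang and Ye [17] and by Gonzaga and Tapia [8]. Bonnans and Gonzaga [3] treated monotone linear complementarity problems with a strictly complementary solution. For semidefinite programming, Luo, Sturm and Zhang [11] analyzed a method with shrinking neighborhoods under strict complementarity.

Without strict complementarity, the central path itself still converges, for reasons of real algebraic geometry [9, 10]. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [12] gave a common analytic reparametrization of weighted central paths and used it in a higher-order method, under a regularity condition. These results do not cover methods with fixed parameters, whose iterates need not approach the path in the local norm. In the negative direction, Bolte and Pauwels [2] constructed a nonconvergent central path for a specially designed barrier.

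Gondzio [7] analyzed short- and long-step inexact feasible IPMs for convex quadratic programming. Pirhaji, Mansouri and Zangiabadi [14] carried both methods over to convex quadratic symmetric cone programming (CQSCP), with a residual proportional to the right-hand side. Their large-step method uses $\sigma=\frac12$ and the constant step size $\alpha=1/(50n)$. Global convergence in [14] means that the gap tends to zero. We ask how small the step must be for the iterates to converge as well.

In the notation and the parameter range of the abstract, the answer is as follows.

- The iterates converge if $\omega\beta^3\le0.1$. Over the nonnegative orthant this condition is not needed (Theorem 4.4).
- If $\omega\beta^3\ge C$, an absolute constant, they diverge from almost every admissible starting point on an explicit problem with one semidefinite block of order four (Theorem 5.5). This includes exact directions, $\delta=0$.

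The cube arises as follows. The iterates stay at distance about $\omega\beta^2$ from the central path, and a step has length about $\omega\beta$. The product of these two numbers enters the derivative of the iteration through a commutator, which vanishes over the orthant. This term competes with the centering effect, which has size $\omega$. To our knowledge, this threshold has not been identified before.

Three ideas are borrowed: semialgebraic curves as a source of limits [9, 10], repeated constraints as a means of bending the central path [4], and invariant cones from stable manifold theory [16].

Section 2 collects the facts we need, and Section 3 describes the method. Sections 4 and 5 prove the two halves of the threshold. Section 6 applies them to the parameters of [14], and Section 7 concludes.

## 2. Preliminaries

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $n\ge2$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\mathbf{tr}(x\circ s)$. We write $\|\cdot\|$ for the Frobenius norm and the induced operator norm, and $\|\cdot\|_2$ for the spectral norm. As usual, $L(x)y=x\circ y$ and $Q_x=2L(x)^2-L(x^2)$.

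The following facts are standard [5, 13, 15]. The operator $L(x)$ has eigenvalues among the numbers $(\lambda_i(x)+\lambda_j(x))/2$, so $\|L(x)\|=\|x\|_2$. Also, $Q_{\exp x}=\exp(2L(x))$. For $x,s\in\operatorname{int}\mathcal K$ there is a unique Nesterov–Todd (NT) point $u\in\operatorname{int}\mathcal K$ with $x=Q_us$. If
$$v=Q_u^{-1/2}x=Q_u^{1/2}s,\qquad w=Q_{x^{1/2}}s,$$
then $v^2$ and $w$ have the same eigenvalues. These eigenvalues are unchanged by the scalings $(x,s)\mapsto(Q_px,Q_p^{-1}s)$.

**Lemma 2.1.** *If $\langle p,q\rangle\ge0$, then $\|p\|$, $\|q\|$ and $\|p-q\|$ are at most $\|p+q\|$, and*
$$\langle p,q\rangle\le\tfrac14\|p+q\|^2,\qquad \|p\circ q\|\le\tfrac1{2\sqrt2}\|p+q\|^2.$$

*Proof.* Only the last bound needs comment. We have $4p\circ q=(p+q)^2-(p-q)^2$, and two squares have a nonnegative inner product. Hence $16\|p\circ q\|^2\le\|p+q\|^4+\|p-q\|^4$. □

**Lemma 2.2** (Lemma 30 in [15])**.** *For $x,s\in\operatorname{int}\mathcal K$ and real $\nu$, one has $\|w-\nu e\|\le\|x\circ s-\nu e\|$ and $\lambda_{\min}(w)\ge\lambda_{\min}(x\circ s)$.*

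**Lemma 2.3** (Section 2.5 in [1])**.** *A bounded continuous semialgebraic map from $(0,1]$ to a Euclidean space has a limit at $0$.*

## 3. The interior-point method for CQSCP

Consider the problem
$$\min\{\tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\},$$
where $\mathcal H$ is self-adjoint and positive semidefinite and $\mathcal A$ is surjective. The dual constraints are $\mathcal A^Ty+s=\mathcal Hx+c$ and $s\in\mathcal K$. Since $y$ is an affine function of $z=(x,s)$, we omit it.

Let $\mathcal F^0$ be the set of strictly feasible pairs, which we assume nonempty. Let $M$ be the direction space of its affine hull. Then $\dim M=\dim\mathcal J$, and $\langle\zeta_x,\zeta_s\rangle\ge0$ for all $(\zeta_x,\zeta_s)\in M$. Define
$$\mu=\langle x,s\rangle/n,\qquad \theta(z)=\|w/\mu-e\|,$$
$$\mathcal N_F(\theta_0)=\{z\in\mathcal F^0:\theta(z)\le\theta_0\},\qquad \mathcal N_2(\gamma)=\{z\in\mathcal F^0:\gamma\mu\le\lambda_i(w)\le\mu/\gamma\ \ \forall i\}.$$
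For each $\nu>0$ there is a unique central point $z(\nu)$ with $w=\nu e$ [6].

The method of [14] solves the NT-scaled Newton system with right-hand side $\xi=\sigma\mu e-v^2$ and residual $r=\delta\xi$, and then takes a step of size $\alpha$. With $\omega=\alpha(1+\delta)$, one iteration is the map $T(z)=z+(\Delta x,\Delta s)$, where
$$(\Delta x,\Delta s)\in M,\qquad d_x+d_s=d:=\omega(\sigma\mu v^{-1}-v),\tag{3.1}$$
$$d_x=Q_u^{-1/2}\Delta x,\qquad d_s=Q_u^{1/2}\Delta s.$$
The map $T$ is analytic and semialgebraic on $\mathcal F^0$. It commutes with the scalings $(x,s)\mapsto(\lambda Q_px,\lambda Q_p^{-1}s)$, $\lambda>0$, applied to the problem. We write $z^k=T^kz^0$, and a superscript $+$ refers to the next iterate.

Put $\beta=(1-\sigma)\sqrt n$ and $h=\omega(1-\sigma)$. Throughout the paper we assume
$$\tfrac12\le\sigma<1,\qquad 0<\omega\le1.3,\qquad \theta_*:=\omega\beta^2\le0.013.\tag{3.2}$$
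It follows that $\omega\beta\le0.13$ and $h\le\min\{0.092,\omega/2\}$.

We call $z^0$ *admissible* if $z^0\in\mathcal N_F(0.1)$. When $\sigma=\frac12$ and $\omega\le0.021/n$, the points of $\mathcal N_2(\frac12)$ are admissible too. Finally, let $\mathcal N=\mathcal N_F(\theta_*)$.

**Lemma 3.1.** *From an admissible starting point, the iterates are strictly feasible and eventually enter $\mathcal N$. Moreover, $T(\mathcal N)\subset\mathcal N$, and on $\mathcal N$*
$$\|d\|\le1.02\,\omega\beta\sqrt\mu,\qquad 1-h\le\mu^+/\mu\le1-h/2.\tag{3.3}$$

*Proof.* Scale so that $\mu=1$. Then $\|d\|^2\le\omega^2(\theta^2+\beta^2)/\lambda_{\min}(w)$. In each case below $\|d\|<\lambda_{\min}(v)$, so the new point is strictly feasible. We have
$$(v+d_x)\circ(v+d_s)=(1-h)e+(1-\omega)(v^2-e)+d_x\circ d_s.\tag{3.4}$$
Thus $0\le\mu^+-(1-h)\le\|d\|^2/(4n)$. By (3.2), $|1-\omega|/(1-h)\le1-\omega/2$. Lemmas 2.1 and 2.2 now give
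$$\theta^+\le(1-\omega/2)\theta+0.39\|d\|^2.\tag{3.5}$$

If $\theta\le0.1$, this yields $\theta^+\le(1-0.44\omega)\theta+0.434\,\omega\theta_*$. Hence $\mathcal N_F(0.1)$ and $\mathcal N$ are invariant, and $\mathcal N$ is reached after finitely many steps. On $\mathcal N$ we have $\theta\le0.13\beta$ and $\lambda_{\min}(w)\ge0.987$, which gives (3.3).

Now let $\sigma=\frac12$ and $\omega\le0.021/n$. Suppose that $\lambda_{\min}(w)\ge\frac12$ and $\theta\le\sqrt n$, as holds on $\mathcal N_2(\frac12)$. Then $\|d\|^2\le0.053\omega$. From (3.4) and (3.5),
$$\lambda_{\min}(w^+)\ge\tfrac12-0.019\omega\ge\tfrac12\mu^+,\qquad \theta^+\le(1-\omega/2)\theta+0.021\omega.$$
Both hypotheses therefore persist, and the iterates reach $\mathcal N_F(0.1)$. □

## 4. Convergence analysis for small $\omega\beta^3$

In this section we assume, besides (3.2), that
$$\omega\beta^3\le0.1\quad\text{or}\quad\mathcal K=\mathbb R^n_+.\tag{4.1}$$
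We first show that $T$ contracts the directions transversal to the central path. We then compare the iterates with the images of that path under powers of $T$.

For $z\in\mathcal F^0$ and $\zeta\in M$, let
$$\chi_z(\zeta)=\mu^{-1/2}\big(Q_u^{-1/2}\zeta_x+Q_u^{1/2}\zeta_s\big),\qquad \|\zeta\|_z=\|\chi_z(\zeta)\|.$$
By Lemma 2.1, $\chi_z$ is an isomorphism from $M$ onto $\mathcal J$. Let $\tau$ and $\pi$ be the lengths of the components of $\chi_z(\zeta)$ parallel and orthogonal to $e$. We call $\zeta$ *steep* if $\tau>\pi$, and *flat* otherwise.

A scaling of the problem changes $\chi_z(\zeta)$ only by an orthogonal map that fixes $e$. So $\tau$ and $\pi$ are scaling invariant, and we may compute in the *normalized position* $x=s=v$, $u=e$, $\mu=1$. For $z\in\mathcal N$ in this position,
$$0.9934\le\lambda_i(v)\le1.0065,\qquad\|v-e\|\le0.502\,\theta\le0.0066.\tag{4.2}$$

**Lemma 4.1.** *Let $z\in\mathcal N$ be in normalized position. Put $\chi=\chi_z(\zeta)$ and $\chi^+=\chi_{Tz}(T'(z)\zeta)$. Then*
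$$\big\|\sqrt{\mu^+}\,\chi^+-\Lambda\chi\big\|\le0.16\,\omega\|\chi\|,$$
*where $\Lambda$ multiplies $e$ by $1-h/2$ and the orthogonal complement of $e$ by $1-\omega+h/2$.*

*Proof.* Let $\|\chi\|=1$. A dot denotes the derivative along $\zeta$, and $\eta=\dot u$. Differentiating $x=Q_us$ gives $2v\circ\eta=\zeta_x-\zeta_s$, so $\|\eta\|\le0.504$. Moreover, $\dot v=\chi/2$ and $\dot\mu=\langle v,\chi\rangle/n$. Hence
$$\dot d=\omega\Big(\frac\sigma n\langle v,\chi\rangle v^{-1}-\frac\sigma2Q_v^{-1}\chi-\frac12\chi\Big).$$
If $v$ is replaced by $e$, the right-hand side becomes $(\Lambda-I)\chi$. By (4.2),
$$\|\chi+\dot d-\Lambda\chi\|\le0.016\,\omega,\qquad\|\dot d\|\le1.016\,\omega.\tag{4.3}$$

Let $(p,q)\in M$ be the derivative of $(\Delta x,\Delta s)$, and let $f=d_x-d_s$. Differentiating (3.1) gives $p+q=\dot d+\eta\circ f$. By Lemma 2.1, $\|f\|\le\|d\|$ and
$$\|p-q\|\le1.016\,\omega+0.504\|d\|.$$

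Write the next NT point as $\exp\ell$, and put $\Theta=\tanh L(\ell)$. The equation $\exp(-L(\ell))(v+d_x)=\exp(L(\ell))(v+d_s)$ is equivalent to
$$f=\Theta(2v+d).$$
Take inner products with the Jordan frame of $\ell$. Since $\lambda_{\min}(2v+d)\ge0.9934(2-h)>1.89$, we obtain
$$\|\Theta\|=\max_i|\tanh\lambda_i(\ell)|\le0.54\,\omega\beta\le0.0702,\qquad\|\Theta\|^2\le0.0038\,\omega.$$

We have $T'(z)\zeta=(\zeta_x+p,\zeta_s+q)$. Therefore $\sqrt{\mu^+}\chi^+=\cosh L(\ell)\,U$, where
$$\begin{aligned}U&=\chi+p+q-\Theta(\zeta_x-\zeta_s+p-q)\\&=\chi+\dot d+\eta\circ\Theta d-\Theta(p-q)+2[L(\eta),\Theta]e+2[L(\eta),\Theta](v-e).\end{aligned}$$
We bound the last four terms. The estimates above give
$$\|\eta\circ\Theta d\|\le0.004\,\omega,\qquad\|\Theta(p-q)\|\le0.076\,\omega.$$
Next, $[L(\eta),\Theta]e=(L(\tanh\ell)-\tanh L(\ell))\eta$. Since $|\tanh t-t|\le|t|^3/3$, the operator in parentheses has norm at most $\frac23\|\ell\|_2^3$. So the third term has norm at most $0.001\omega$.

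The fourth term vanishes if $\mathcal K=\mathbb R^n_+$. In general, its norm is at most
$$4\|\eta\|\,\|\Theta\|\,\|v-e\|\le0.55\,\omega\cdot\omega\beta^3.\tag{4.4}$$
With (4.1) and (4.3), we get $\|U-\Lambda\chi\|\le0.152\omega$, and hence $\|U\|\le1.2$. Finally, $\|\cosh L(\ell)-I\|\le0.51\|\Theta\|^2\le0.002\omega$, and the claim follows. □

**Lemma 4.2.** *Let $z\in\mathcal N$ and $\zeta\in M$.*

(i) *If $\zeta$ is steep, then $T'(z)\zeta$ is steep.*

(ii) *If $\zeta$ is flat, then $\pi^+\le(1-\omega/4)\pi$.*

(iii) *If $\mu'(z)\zeta=0$, then $\zeta$ is flat.*

*Proof.* The eigenvalues of $\Lambda$ satisfy
$$(1-h/2)-|1-\omega+h/2|=\min\{\omega\sigma,2-\omega\}\ge\omega/2.$$
If $\tau>\pi$, then $\|\chi\|\le\sqrt2\tau$. Lemma 4.1 gives $\sqrt{\mu^+}(\tau^+-\pi^+)\ge(0.5-0.32)\omega\tau>0$, which proves (i).

If $\tau\le\pi$, then
$$\sqrt{\mu^+}\pi^+\le(1-h/2-0.27\omega)\pi\le(\sqrt{1-h}-\omega/4)\pi,$$
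because $1-h/2-\sqrt{1-h}\le h^2/4\le0.012\omega$. Since $\mu^+\ge1-h$, (ii) follows.

In (iii) we have $\langle v,\chi\rangle=0$, so $\sqrt n\,\tau=|\langle v-e,\chi\rangle|\le0.0066\|\chi\|$. □

**Lemma 4.3.** *There is a constant $B$, depending on the problem, with the following property. For every $j\ge1$ and every $z\in\mathcal N$ with $\mu(z)\le1$, there is $\nu\in(0,2\mu(z)]$ such that*
$$\|T^jz-T^jz(\nu)\|\le B(1-\omega/4)^j.$$

*Proof.* Fix $(\tilde x,\tilde s)\in\mathcal F^0$. Every feasible pair satisfies $\langle x,\tilde s\rangle+\langle\tilde x,s\rangle\le\langle x,s\rangle+\langle\tilde x,\tilde s\rangle$. Hence $\mathcal N\cap\{\mu\le2\}$ is bounded. Its subsets with $\mu$ in a compact subinterval of $(0,2]$ are compact, since $\det x\det s=\det w$ stays away from zero there.

On $\mathcal N$ we have $x\succeq0.99\sqrt\mu\,u$ and $s\succeq0.99\sqrt\mu\,u^{-1}$. So there is a constant $B$ with $\|\zeta\|\le B\|\zeta\|_z$ on $\mathcal N\cap\{\mu\le2\}$.

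Put $\hat v=v/\sqrt\mu$, and define a vector field $\zeta$ by
$$\chi_z(\zeta)=\hat v^{-1}-\hat v+\lambda\hat v,\qquad(\mu\circ T^j)'(z)\zeta=0.$$
The vector with $\chi=\hat v$ is steep. By Lemma 4.2(i) and (iii), $(\mu\circ T^j)'$ does not vanish on it. Thus $\lambda$ is uniquely determined, and it is smooth near $\mathcal N$.

The vector $(T^j)'\zeta$ is flat by (iii). By (i), so are all the vectors $(T^i)'\zeta$ with $0\le i\le j$. Flatness of $\zeta$, together with (4.2) and $\|\hat v^{-1}-\hat v\|\le1.01\theta$, gives
$$|\lambda|(0.993\sqrt n-0.007)\le2.02\,\theta.$$
Hence $|\lambda|\sqrt n\le2.1\theta$ and $\|\zeta\|_z\le4\theta$. By (ii),
$$\|(T^j)'\zeta\|_{T^jz}\le4\sqrt2\,(1-\omega/4)^j\,\theta.\tag{4.5}$$

Now follow the flow of $\zeta$ from $z$. In normalized position $\dot v=\chi/2$ and $\dot\mu=\lambda$. Differentiating $\theta^2=\mathbf{tr}(v^4)/\mu^2-n$ gives $(\theta^2)^{\displaystyle\cdot}=-2\theta^2$. Thus $\theta$ decays exponentially, and its integral over time is at most $0.013$. In particular, $\log\mu$ changes by less than $0.03$.

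The trajectory therefore stays in a compact subset of $\mathcal N$ and has finite length. It ends at a central point $z(\nu)$ with $\nu\le2\mu(z)$. Integrating (4.5) along it proves the lemma. □

### 4.1. The limit of the iterates

**Theorem 4.4.** *Assume (3.2) and (4.1). For every strictly feasible CQSCP and every admissible starting point, the sequence $z^k$ converges to a maximally complementary optimal solution. The limit does not depend on the starting point.*

*Proof.* For fixed $j$, the curve $\nu\mapsto T^jz(\nu)$ is continuous, semialgebraic and bounded on $(0,1]$. By Lemma 2.3, it has a limit $z_j^*$ as $\nu\to0$.

Apply Lemma 4.3 to $z^{k-j}$ and let $k\to\infty$. Since $\mu_k\to0$, we obtain
$$\limsup_{k\to\infty}\|z^k-z_j^*\|\le B(1-\omega/4)^j\qquad\text{for every }j.$$
Thus $z^k$ is a Cauchy sequence. Its limit $(x^*,s^*)$ is optimal and equals $\lim_jz_j^*$, which does not involve $z^0$.

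Let $(x',s')$ be any optimal pair. Then $\langle x',s^k\rangle+\langle x^k,s'\rangle\le n\mu_k$. For large $k$ we have $s^k\succeq\frac12\mu_k(x^k)^{-1}$, so $\langle x',(x^k)^{-1}\rangle\le2n$, and therefore $x'\preceq2n\,x^k$. In the limit, $x'\preceq2n\,x^*$. Likewise $s'\preceq2n\,s^*$. Hence $x^*$ and $s^*$ have maximal rank. □

## 5. Analysis of the method for large $\omega\beta^3$

We now show that the term (4.4) can cause divergence. For $1\le m\le n-5$, consider the following problem over $\mathbb S^4_+\times\mathbb R^m_+\times\mathbb R_+^{n-4-m}$, in the variables $(X,t,t')$:
$$\begin{aligned}\min\quad&X_{22}+X_{44}\\ \text{s.t.}\quad&X_{11}=X_{33}=1,\quad X_{24}=X_{34}=0,\quad X_{23}=\tfrac m2X_{14},\\&t_i=X_{12}\quad(1\le i\le m),\qquad t_i'=1\quad(1\le i\le n-4-m).\end{aligned}\tag{5.1}$$
Let $S$ be the dual matrix and $\tilde t$ the dual vector belonging to $t$. The dual constraints are
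$$S_{22}=S_{44}=1,\qquad S_{13}=0,\qquad S_{14}+\tfrac m2S_{23}=0,\qquad2S_{12}+\textstyle\sum_i\tilde t_i=0.$$
The optimal sets are segments, parametrized by $X_{13}\in[-1,1]$ and by $S_{24}\in[-1,1]$. We shall prove that these two entries oscillate.

### 5.1. Values for $m$ and the small parameters

Put
$$a=\sqrt{m/2},\qquad\bar\omega=\omega\sigma,\qquad\kappa=ha/4,\qquad\rho=\kappa^2/\bar\omega,\qquad R=\kappa\rho/\bar\omega.$$
Then $R=\omega(1-\sigma)^3m^{3/2}/(2^{15/2}\sigma^2)$.

Let $\epsilon\in(0,1)$ be a small absolute constant, to be fixed later. Suppose that $\omega\beta^3\ge C$, where $C$ is large in terms of $\epsilon$. We take the least $m$ with $R\ge1/\epsilon$. Then $R\le3/\epsilon$, and $m\le n-5$ if $C$ is large.

By (3.2), $\omega=(\omega\beta^2)^3/(\omega\beta^3)^2\le C^{-2}$. Since $\rho^3=R^2\bar\omega$, we can also ensure that $\rho\le\epsilon^2$. From $\kappa=\rho^2/R$ and $h\le\bar\omega$ we get
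$$\kappa\le\epsilon\rho^2,\qquad\bar\omega\le\epsilon\kappa\rho,\qquad\kappa\rho^2\le3\epsilon\bar\omega,\qquad1/a\le\rho.\tag{5.2}$$
In the rest of this section, all constants in $O(\cdot)$ are absolute. In particular, they do not depend on $m$ or $\epsilon$.

### 5.2. The rescaled iteration

Since $\mathcal H=0$, we have $\mu^+=(1-h)\mu$ exactly. The variables $t'$ and their duals affect the other variables only through $\mu$. From now on, $x=(X,t)$ and $s=(S,\tilde t)$ are regarded as block diagonal matrices of order $m+4$, and $e$ is the identity of that order.

Let $E_{ij}$ denote the matrix units, and define
$$G(\nu)=\operatorname{diag}(1,\sqrt\nu,1,\sqrt\nu)(I_4+aE_{21})\ \oplus\ a^{1/2}\nu^{1/4}I_m.$$
Substitution shows that $x=GG^T$ and $s=\nu x^{-1}$ are feasible. So they form the central path, and (5.1) is strictly feasible. Moreover,
$$G(\nu)=G(1)\nu^A,\qquad A=\tfrac12(aE_{21}+E_{22}+E_{44})\oplus\tfrac14I_m.$$
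Put $\Sigma=E_{12}+E_{21}$, $\Omega=E_{21}-E_{12}$ and $\Pi=E_{11}+E_{22}$. Then
$$A-A^T=\tfrac a2\Omega,\qquad D:=A+A^T=\tfrac a2\Sigma+D_0,\qquad\|D_0\|_2\le1.$$

Rescale an iterate by $G=G(\mu)$:
$$\hat x=G^{-1}xG^{-T},\qquad\hat s=G^TsG/\mu.$$
The constraints on $(X,t)$ are invariant under congruence by $G(\nu)G(1)^{-1}$. Hence $\hat x\in e+\mathcal L$ and $\hat s\in e+\mathcal L^\perp$, for a subspace $\mathcal L$ that does not depend on $\mu$. Differentiating the central path gives $D\in\mathcal L$ and $e-D\in\mathcal L^\perp$. Note also that
$$\hat x_{13}=X_{13},\qquad\hat s_{24}=S_{24}.$$

Let $J$ be the reflection that equals $I$ on $\mathcal L$ and $-I$ on $\mathcal L^\perp$. Since $E_{22}\in\mathcal L$ and $E_{11}\in\mathcal L^\perp$, we have $J\Pi=E_{22}-E_{11}$.

For a matrix $Y$, let $\phi(Y)$ be its $2\times2$ block in rows $1,2$ and columns $3,4$. This block and its mirror image form the *odd* part of $Y$, and the rest is the *even* part. The reflection $J$ preserves this splitting, because $\mathcal L$ is invariant under a change of sign of the odd part.

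The odd elements of $\mathcal L$ are those with
$$\phi_{12}=-\phi_{22}/a,\qquad\phi_{11}+\phi_{22}=-\phi_{21}/a.$$
Comparing with the subspace $\phi_{12}=\phi_{11}+\phi_{22}=0$, we find, for $\phi=\phi(Y)$,
$$\phi(JY)=\begin{pmatrix}-\phi_{22}&-\phi_{12}\\\phi_{21}&-\phi_{11}\end{pmatrix}+O(\|\phi\|/a).\tag{5.3}$$

Let $g$ be the square root of the NT point of $(\hat x,\hat s)$, so that $\hat x=gvg$ and $\hat s=g^{-1}vg^{-1}$. Near $(e,e)$ we use the coordinate $\chi=2(v-e)$. Up to terms $O(\|\chi\|^2)$,
$$\hat x=e+\tfrac12(\chi+J\chi),\qquad\hat s=e+\tfrac12(\chi-J\chi),\qquad g=e+\tfrac14J\chi.\tag{5.4}$$
The iteration becomes a map $\chi^+=F(\chi)$ that does not depend on $\mu$. It is given by
$$\begin{gathered}\Delta\hat x\in\mathcal L,\qquad\Delta\hat s\in\mathcal L^\perp,\qquad\Delta\hat x+g^2\Delta\hat s\,g^2=\bar\omega(\hat s^{-1}-\hat x)-h\hat x,\\ \hat x^+=\Gamma(\hat x+\Delta\hat x)\Gamma^T,\qquad\hat s^+=\frac{\Gamma^{-T}(\hat s+\Delta\hat s)\Gamma^{-1}}{1-h},\qquad\Gamma=(1-h)^{-A}.\end{gathered}\tag{5.5}$$

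The estimates below are uniform in $m$, for the following reason. The coordinate $\chi$, its inverse, and the operations in (5.5) are power series in the deviations from $e$ and in $\bar\omega$, $h$, $he$ and $hA$. They are formed with matrix products and $J$, the linear system being solved by a Neumann series. The Frobenius norm is submultiplicative, $J$ is an isometry, and $\|he\|+\|hA\|=O(\kappa)$. So these series have scalar majorants independent of $m$.

Consequently, if we fix $m$ and treat $\kappa$ and $\bar\omega$ as independent variables, $F$ is analytic in $(\chi,\kappa,\bar\omega)$ on a ball of absolute radius. Its derivatives up to order four are $O(1)$ there.

**Lemma 5.1.** *There is an absolute constant $B_0\ge7$ such that, from every admissible starting point, the rescaled iterates eventually lie in this coordinate neighborhood and satisfy $\|\chi^k\|\le B_0\rho$.*

*Proof.* Put $\vartheta=\|v^2-e\|$. By Lemma 3.1, eventually $\vartheta\le0.013$. Apply (3.4) to the block of order $m+4$ alone. There $\|d\|\le1.01(\omega\vartheta+h\sqrt{m+4})$, and as in (3.5) we get
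$$\vartheta^+\le(1-0.48\omega)\vartheta+O(\kappa^2).$$
So eventually $\|v-e\|\le\vartheta=O(\kappa^2/\omega)=O(\rho)$.

The identity $\langle\hat x-e,\hat s-e\rangle=0$ can be written as $\langle v,(g-g^{-1})^2\rangle=\|v-e\|^2$. Hence $g-e$, $\hat x-e$ and $\hat s-e$ are $O(\rho)$ as well. □

**Lemma 5.2.** *Put $\chi_*=-4\rho\Pi$ and $Y=\chi-\chi_*$. For $\|\chi\|\le B_0\rho$,*
$$Y^+=(1-\bar\omega)Y+\kappa(1+2\rho)[\Omega,Y]+\kappa\rho\,\mathcal SY+\tfrac\kappa4[[\Sigma,JY],Y]+\mathcal E(Y),\tag{5.6}$$
*where $\|\mathcal E\|=O(\kappa\rho^3)$ and $\|\mathcal E'\|=O(\kappa\rho^2)$. Here $\mathcal SY$ is the odd symmetric matrix with*
$$\phi(\mathcal SY)=\begin{pmatrix}\phi_{21}&-\phi_{11}\\-\phi_{22}&-\phi_{12}\end{pmatrix},\qquad\phi=\phi(Y).$$

*Proof.* We expand $F$ at $\kappa=\bar\omega=0$, where it is the identity. By (5.4) and (5.5),
$$\partial_{\bar\omega}F=-\chi+O(\|\chi\|^2).$$

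Next let a dot denote $\partial_h$, and put $A_g=g^{-1}Ag$. From (5.5),
$$g^{-1}\dot{\hat x}g^{-1}+g\dot{\hat s}g=[A_g-A_g^T,v].$$
Differentiating $\hat x=gvg$ and $\hat s=g^{-1}vg^{-1}$ shows that the left-hand side also equals $2\dot v+[[g^{-1},\dot g],v]$. Therefore
$$\dot\chi=\tfrac12\big[A_g-A_g^T-[g^{-1},\dot g],\ \chi\big].$$
We know that $\dot g=O(a)$, so this formula gives $\dot\chi=O(a\|\chi\|)$. It follows that $\dot g=O(a\|\chi\|)$ and $[g^{-1},\dot g]=O(a\|\chi\|^2)$. By (5.4),
$$A_g-A_g^T=\tfrac a2\Omega+\tfrac14[D,J\chi]+O(a\|\chi\|^2).$$
Since $h=4\kappa/a$, we obtain
$$\partial_\kappa F=[W,\chi]+O(\|\chi\|^2/a+\|\chi\|^3),\qquad W=\Omega+\tfrac14[\Sigma,J\chi].$$
The bounds on the derivatives of $F$ allow us to differentiate these expansions once in $\chi$.

The remaining part of $F$ is of second order in $(\kappa,\bar\omega)$, so its derivative in $\chi$ is $O(\kappa^2)$. Its value at $\chi=0$ is $F(0)$.

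At $\chi=0$ we have $\Delta\hat x=-hD$ and $\Delta\hat s=-h(e-D)$. Hence
$$g^+(v^+)^2(g^+)^{-1}=\hat x^+\hat s^+=e+\frac{h^2}{1-h}\Gamma(D-D^2)\Gamma^{-1}.$$
Here $D-D^2=-\frac{a^2}4\Pi+O(a)$, while $\Gamma$ and $g^+$ are $e+O(\kappa)$. So
$$F(0)=-4\kappa^2\Pi+O(h\kappa+\kappa^3)=\bar\omega\chi_*+O(\kappa\rho^3).$$
Collecting terms and using (5.2), we obtain
$$Y^+=(1-\bar\omega)Y+\kappa[W,Y]+\kappa[W,\chi_*]+\mathcal E,$$
with the stated bounds on $\mathcal E$.

Since $[\Sigma,J\Pi]=-2\Omega$, we have $W=(1+2\rho)\Omega+\frac14[\Sigma,JY]$. The even part of $W$ commutes with $\Pi$. Thus $[W,\chi_*]$ is odd and symmetric, and its block is
$$4\rho\,\phi(W)=\rho\begin{pmatrix}0&1\\1&0\end{pmatrix}\phi(JY).$$
By (5.3), $[W,\chi_*]$ differs from $\rho\,\mathcal SY$ by a linear map of norm $O(\rho/a)=O(\rho^2)$. We absorb this difference into $\mathcal E$. □

The next lemma shows that the dynamics near $\chi_*$ are unstable.

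**Lemma 5.3.** *There is an absolute constant $r_0\in(0,1)$ such that, for all sufficiently small $\epsilon$, the set $\mathcal Z$ of points whose forward orbit stays in the ball $\|Y\|\le r_0\rho$ has measure zero.*

*Proof.* Let $Z$ be the difference of two points of this ball. By (5.2) and (5.6),
$$Z^+=Z+\kappa\mathcal BZ+O\big((r_0+\epsilon)\kappa\rho\|Z\|\big),\qquad\mathcal B=(1+2\rho)[\Omega,\cdot\,]+\rho\,\mathcal S.$$
The operator $\mathcal B$ preserves parity and is skew-adjoint on even matrices. On odd matrices, use the complex coordinates
$$\psi_1=\phi_{11}+i\phi_{22},\qquad\psi_2=-\phi_{21}+i\phi_{12}.$$
In these coordinates, $\mathcal B$ acts by
$$(\psi_1,\psi_2)\mapsto\big((1+\rho)\psi_2,\ -(1+2\rho+i\rho)\psi_1\big).$$
Its eigenvalues are $\pm\lambda$, where
$$\lambda=-i\sqrt{(1+\rho)(1+2\rho+i\rho)}=\frac\rho2-i\Big(1+\frac{3\rho}2\Big)+O(\rho^2).$$
The linear forms $\psi_\pm=\psi_1\pm(1+\rho)\psi_2/\lambda$ are multiplied by $\pm\lambda$.

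Put $N_1=|\psi_+(Z)|$ and $N_2=|\psi_-(Z)|+\|Z_{\rm even}\|$. Then $N_1+N_2$ and $\|Z\|$ are equivalent, with absolute constants. The map $I+\kappa\mathcal B$ multiplies $N_1$ by at least $1+\kappa\rho/3$. It multiplies $N_2$ by at most $1+O(\kappa^2)=1+O(\epsilon\kappa\rho)$.

Hence, if $r_0$ and $\epsilon$ are small enough, the inequality $N_2\le N_1$ implies
$$N_2^+\le(1+\kappa\rho/4)N_1\le N_1^+.$$
So two points of $\mathcal Z$ cannot differ by a vector with $N_2=0<N_1$, because their distance would grow without bound. The closed set $\mathcal Z$ thus meets every line parallel to such a vector at most once. By Fubini's theorem it has measure zero. □

It remains to exclude convergence to some other point of the optimal set.

**Lemma 5.4.** *Let the starting point be admissible. If $X_{13}^k$ converges, or if $S_{24}^k$ converges, then $\limsup_k\|Y^k\|=O(\sqrt\epsilon\,\rho)$.*

*Proof.* Take $k$ large, so that $\|Y^k\|=O(\rho)$ by Lemma 5.1. With $\phi=\phi(Y)$, define
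$$p=\tfrac12(\phi_{11}+\phi_{22})+\tfrac i2(\phi_{21}-\phi_{12}),\qquad q=\tfrac12(\phi_{11}-\phi_{22})+\tfrac i2(\phi_{21}+\phi_{12}).$$
By (5.3) and (5.4),
$$X_{13}=\operatorname{Re}q+O(\rho^2),\qquad S_{24}=\operatorname{Re}p+O(\rho^2).\tag{5.7}$$

The operator $[\Omega,\cdot\,]$ multiplies both $p$ and $q$ by $i$. So (5.6) gives $p_{k+1}=\exp(i\kappa)p_k+O(\kappa\rho^2)$, and the same for $q$. With $N=\lceil2\pi/\kappa\rceil$, it follows that
$$(p_{k+j},q_{k+j})=\exp(ij\kappa)(p_k,q_k)+O(\rho^2)\qquad(0\le j\le N).\tag{5.8}$$
During these $N$ steps, the real part of $\exp(ij\kappa)q_k$ varies by at least $|q_k|$. If $X_{13}^k$ converges, (5.7) therefore forces $q_k=O(\rho^2)$ for large $k$. If $S_{24}^k$ converges, it forces $p_k=O(\rho^2)$. In both cases $p_k\bar q_k=O(\rho^3)$.

A direct computation gives
$$\langle Y,\mathcal SY\rangle=2\operatorname{Im}(p^2+q^2+2p\bar q).$$
We have $|\sum_{j<N}\exp(2ij\kappa)|\le1$ and $N\rho\ge1$. Hence (5.8) implies
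$$\sum_{j<N}\langle Y^{k+j},\mathcal SY^{k+j}\rangle=O(N\rho^3).\tag{5.9}$$

The two commutators in (5.6) are orthogonal to $Y$, since $\Omega$ and $[\Sigma,JY]$ are skew-symmetric. Also $\|Y^+-Y\|=O(\kappa\rho)$. Thus
$$\|Y^+\|^2=(1-2\bar\omega)\|Y\|^2+2\kappa\rho\langle Y,\mathcal SY\rangle+O(\kappa\rho^4).$$
In particular, $\|Y\|^2$ changes by $O(\rho^3)$ during $N$ steps. Summing over these steps and using (5.9), we get
$$\|Y^{k+N}\|^2\le(1-2N\bar\omega)\|Y^k\|^2+O(N\kappa\rho^4).$$
Here $0<2N\bar\omega<1$ by (5.2). Therefore
$$\limsup_k\|Y^k\|^2=O(\kappa\rho^4/\bar\omega)=O(\epsilon\rho^2).\qquad\square$$

### 5.3. Failure of convergence

**Theorem 5.5.** *There is an absolute constant $C$ with the following property. Assume (3.2) and $\omega\beta^3\ge C$. Then, for a suitable $m$, and for Lebesgue-almost every admissible starting point of (5.1), neither the primal nor the dual iterates converge.*

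*Proof.* Take $r_0$ from Lemma 5.3. Fix $\epsilon$ so small that the preceding lemmas apply and the bound of Lemma 5.4 is less than $r_0\rho$. Then choose $C$ and $m$ as in Subsection 5.1. If the primal or the dual iterates converge, then $Y^k\in\mathcal Z$ for some $k$.

As local coordinates on $\mathcal F^0$, take $\chi$, $\mu$, and all but one of the dual variables belonging to $t'$. By Lemma 5.3, the points of $\mathcal F^0$ with $Y\in\mathcal Z$ form a null set.

In these coordinates, the Jacobian matrix of $T$ at a central point is block triangular. Its diagonal blocks are $F'(0)=I+O(\kappa)$, the scalar $1-h$, and $(1-\omega)I$. So it is nonsingular. Since $T$ is analytic on the connected set $\mathcal F^0$, its Jacobian determinant is nonzero almost everywhere. Preimages of null sets under $T$ are therefore null. Taking the union over $k$ completes the proof. □

## 6. Consequences for the published parameters

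**Example 6.1.** The short-step method of [14] uses $\beta=0.1$, $\alpha=1$ and $\delta=0.3$. Hence $\omega=1.3$, $\omega\beta^2=0.013$ and $\omega\beta^3=0.0013$. By Theorem 4.4, its iterates converge on every strictly feasible CQSCP, from every point of $\mathcal N_F(0.1)$.

**Example 6.2.** The large-step method of [14] uses $\sigma=\frac12$, $\alpha=1/(50n)$ and $\delta=0.05$, and it starts in $\mathcal N_2(\frac12)$. Hence
$$\omega\beta^2=0.00525,\qquad\omega\beta^3=0.002625\sqrt n.$$
Its iterates converge over $\mathbb R^n_+$ for every $n\ge2$, and over every symmetric cone of rank $2\le n\le1451$. For every sufficiently large $n$, they diverge on an instance of (5.1) from almost every point of $\mathcal N_2(\frac12)$. The same divergence occurs with $\delta=0$.

More generally, let $\sigma=\frac12$ and $\omega\le0.052/n$, and start in $\mathcal N_F(0.1)$. Convergence is guaranteed when $\omega\le0.8\,n^{-3/2}$, and it can fail when $\omega\ge8C\,n^{-3/2}$.

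## 7. Conclusions and remarks

For the NT method with constant parameters satisfying (3.2), we have determined, up to a constant factor, when the iterates converge on all problems. Keeping $\omega\beta^2$ small controls the gap and the distance to the central path. Over general symmetric cones, convergence of the iterates also requires a bound on $\omega\beta^3$.

The results concern the proportional residual $r=\delta\xi$ of [14], rather than arbitrary residuals of bounded relative size. We have not computed the constant $C$, and the construction needs a very large rank. It remains open whether divergence can occur under (3.2) for products of second-order cones, and whether the limit in Theorem 4.4 can differ from the limit of the central path.
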